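# Context Length Bounds for String Classifiers based on Derived n-Gram Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models are compared by perplexity. However, the known divergence bounds on the error mismatch refer to whole strings and become void as the strings grow. They do not tell how much recognition accuracy is lost when the true language model is replaced by the $n$-gram model derived from it.

We study this question for a known memoryless acoustic model with positive, linearly independent densities. With position-wise decisions, every language model has a symbol error mismatch of at most $K(\delta M)^{1/10}$. Here $\delta$ is its excess log-perplexity, $M\ge1$ bounds the information between past and future of the true source, and $K$ depends only on the acoustic model. No stationarity or mixing is assumed. For sources with $S$ hidden states per position, the worst-case $n$-gram order needed for a fixed small mismatch is $\Theta(\log^2S)$, while order $O(\log S)$ suffices for perplexity. The word error rate behaves very differently. If silence is not scored, or if two words are sufficiently confusable, then $n$-gram statistics of order $\exp(S^{1/(6\log\log S)})$ can still leave a constant mismatch, whatever decision rule is built from them.

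**Index Terms**: error mismatch, language modeling, perplexity, context length, word error rate.

## 1. Introduction

Perplexity is the usual measure of language model quality. Its correlation with the recognition error is well documented, as are the exceptions [2, 3]. Nussbaum-Thom et al. [1] bounded the error mismatch between a Bayes and a model classifier by f-divergences. They then asked how much a recognizer can gain from a language model of higher order. They compared a true bigram with its derived unigram by simulation on short strings, and observed a gap to their bound.

This work considers that question for arbitrary orders and string lengths. First, a bound on the symbol error mismatch in terms of perplexity is proved, which holds for every language model and does not depend on the string length. It is then used to determine how much context a derived model needs. For a known memoryless acoustic model with positive, linearly independent densities, the worst case over sources with $S$ states per position is as follows.

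| Measure | Order needed for a fixed small loss | Reference |
|---|---|---|
| Log-perplexity | $O(\log S)$ | [6] |
| Symbol error | $\Theta(\log^2 S)$ | Theorems 1 and 2 |
| Word error, with unscored silence or sufficiently confusable words | more than $\exp(S^{1/(6\log\log S)})$ | Theorem 3 |

Thus longer context can still remove almost all errors at orders where the perplexity is already nearly optimal.

Section 2 reviews existing bounds, and Section 3 states the results. Section 4 proves the upper bound and Section 5 the tightness of the quadratic order. Section 6 treats the word error rate, and Section 7 concludes.

## 2. Existing Error Bounds

Let $\mathcal C$ be a finite set of at least two classes. A string $C=C_1^N$ is drawn from the true language model $pr$, called the *source*. Given $C$, the observations $X=X_1^N$ are independent, and $X_i$ has density $w_{C_i}$, where $w_c(x)=pr(x|c)$. The family $(w_c)$ is the *acoustic model*. Integrals are sums for discrete observations, and logarithms are natural.

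A language model $q$ is combined with the same acoustic model. Its decision rule and its symbol error mismatch are

$$c_{q,i}(X):=\operatorname*{argmax}_{c}\,q(C_i=c\,|\,X),$$

$$\Delta(q):=\frac1N\sum_{i=1}^N\Big[\mathbb P\big(c_{q,i}(X)\ne C_i\big)-\mathbb P\big(c_{pr,i}(X)\ne C_i\big)\Big].$$

Ties are broken arbitrarily, and $\mathbb P$ refers to the true distribution. The logarithm of the perplexity ratio of $q$ and $pr$ is

$$\delta(q):=\tfrac1N D_{\rm KL}(pr\|q).$$

For a single decision and arbitrary joint distributions, Ney [4] showed

$$\Delta\le\int\sum_c|pr(x,c)-q(x,c)|\,dx. \tag{1}$$

In [1], the tight bound $2D_f(pr\|q)\ge f(1+\Delta)+f(1-\Delta)$ was obtained for all f-divergences. Yang et al. [5] extended a refined Kullback-Leibler version to strings, using the symbol error in place of the word error. Their bound involves the total divergence $N\delta$, and is void once $N\delta\ge\log2$.

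For *prediction*, Sharan et al. [6] showed that a context of length $n$ costs at most $M/n$ in log-loss, where $M$ bounds the mutual information between past and future. Recognition conditions on noisy observations on both sides of a position, so their chain rule argument does not apply to it.

Other related results need an average over noise levels or a mixing assumption. Verdú [7] expressed the divergence as the excess mean square error integrated over all Gaussian noise levels. Smoothing probabilities are known to forget distant observations under ergodicity conditions, at rates that depend on the source [8]. Song et al. [9] determined the asymptotic loss of compression-based denoisers under a two-sided mixing condition. We are not aware of earlier bounds on the order of a derived model that hold at a fixed noise level, uniformly over all sources with a given number of states.

## 3. Novel Perplexity and Context Length Bounds

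**Definition 1** *The acoustic model is* positive *if $w_c(x)>0$ for all $c,x$. It is* identifiable *if the $w_c$ are linearly independent in $L^1$.*

Distinct Gaussian densities have both properties.

**Definition 2** *The* memory *of a source is*

$$M:=\max\Big\{1,\ \max_t I(C_1^t;C_{t+1}^N)\Big\}.$$

*A source has $S$* states *if its symbols are emitted by a hidden Markov chain with at most $S$ states per position. Its transition and emission probabilities may depend on the position. The* $n$-gram statistics *of a source are the distributions of its windows of length $n$, one for each position. They determine the* derived model

$$q_n(c_1^N):=\prod_{t=1}^N pr(c_t\,|\,c_{t-n+1}^{t-1}),$$

*where histories are truncated at position 1.*

For $n=1$ this is the derived unigram of [1]. A source with $S\ge3$ states has $M\le\log S$.

**Theorem 1** *For every positive and identifiable acoustic model there is a constant $K$ such that, for all $N$, all sources $pr$ and all language models $q$,*

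$$\Delta(q)\le K\big(\delta(q)\,M\big)^{1/10}. \tag{2}$$

*In particular,*

$$\Delta(q_n)\le K\big(M^2/n\big)^{1/10}. \tag{3}$$

The exponent $1/10$ is not claimed to be optimal. The combinations $\delta M$ and $M^2/n$ are, as the next result shows. From here on, a *decision rule* may be any function of the entire observation string.

**Theorem 2** *Let the acoustic model be positive, let $0,1$ be classes with $w_0\ne w_1$, and put $e_0:=\frac12\int\min(w_0,w_1)\,dx>0$. Let $\eta>0$.*

*(a) There is $a>0$ such that, for all large $S$, there is a finite family of $S$-state sources with the same $n$-gram statistics for $n=\lceil a\log^2S\rceil$ and the following property. On average over the family, the Bayes symbol error is at most $\eta$, while every single decision rule has symbol error at least $e_0-\eta$.*

*(b) If the acoustic model is not identifiable, then for every $n$ there are two 2-state sources with the same $n$-gram statistics such that every decision rule has mismatch at least $1/(2|\mathcal C|)-\eta$ on one of them.*

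A rule built from the $n$-gram statistics is the same for all members of the family. Hence some member in (a) has $\Delta(q_n)\ge e_0-2\eta$, although $\delta(q_n)\le1/(a\log S)$ by (5) below. So $M$ cannot be replaced by $M^\theta$ with $\theta<1$ in (2). Part (b) shows that identifiability is needed.

The reversed divergence, which [1] applies to strings, cannot take the place of $D_{\rm KL}(pr\|q)$ in (2). Let $pr$ be uniform on two constant strings, and let $q$ be concentrated on one of them. Then $M=1$ and $D_{\rm KL}(q\|pr)/N\to0$, but $\Delta(q)\to1/2$.

The *word error rate* (WER) is the expected Levenshtein distance between the spoken and the recognized word string, divided by the number of spoken words. This number is deterministic for the sources below.

**Theorem 3** *For every $m\ge2$ and $\eta>0$ there is $\rho>0$ with the following property. Consider a positive and identifiable acoustic model, and $m$ of its classes, called words. Assume that either*

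*(i) a further class denotes silence and is deleted before scoring, or*

*(ii) the densities of the $m$ words satisfy $\int\min_c w_c\,dx\ge1-\rho$.*

*Then there is an integer $g$, equal to 1 in case (ii), such that for all large $S$ there are two $S$-state sources with these properties:*

- *Both produce exactly one word per $g$ positions.*
- *They have the same $n$-gram statistics for some $n\ge\exp\big(S^{1/(6\log\log S)}\big)$.*
- *Both have Bayes WER at most $\eta$.*
- *Every decision rule has WER at least $\frac{m-1}{2(m+1)}-\eta$ on one of them.*

In case (i), the acoustic model may be arbitrarily accurate. Theorem 1 applies to the same two sources, so their common derived model is nearly optimal in both perplexity and symbol error. The symbol error mismatch therefore cannot stand in for the WER mismatch.

## 4. Proof of the Perplexity Bound

In this section, $K$ denotes constants that depend only on the acoustic model. For $v\in\mathbb R^{\mathcal C}$, write $w_v=\sum_cv_cw_c$, and write $f(A)=\int_Af\,dx$. The index $-i$ omits position $i$. Let $Y^s$ result from $X$ by erasing each observation independently with probability $s$, with erased positions marked. Define the probability vectors

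$$\alpha_i=pr(C_i=\cdot\,|X_{-i}),\qquad \alpha_i^s=pr(C_i=\cdot\,|Y^s_{-i}),\qquad \beta_i=q(C_i=\cdot\,|X_{-i}).$$

The proof uses four properties.

**Decision.** Given $X_{-i}$, apply (1) to the joint distributions $\alpha_i(c)w_c(x)$ and $\beta_i(c)w_c(x)$. This gives

$$\Delta(q)\le\frac1N\sum_i\mathbb E\|\alpha_i-\beta_i\|_1. \tag{4}$$

**Prediction.** This is the argument of [6]. Put $d(t,k)=I(C_t;C_1^{t-k}\,|\,C_{t-k+1}^{t-1})$, and $d(t,k)=0$ for $t\le k$. It is nonincreasing in $k$, and the chain rule gives $\sum_kd(s+k,k)\le M$ for each $s$. Therefore

$$\delta(q_n)=\frac1N\sum_td(t,n)\le\frac1{Nn}\sum_t\sum_{k\le n}d(t,k)\le\frac Mn. \tag{5}$$

**Inversion.** As in universal denoising [10], class probabilities are recovered from observation probabilities. By positivity, the sets

$$A=\{x:\ \min_cw_c(x)\ge\kappa\max_cw_c(x)\}$$

increase to the whole space as $\kappa\downarrow0$. By identifiability, the subspaces $\{v:w_v=0\text{ a.e. on }A\}$ then decrease to $\{0\}$. As their dimension is finite, they equal $\{0\}$ for some $\kappa>0$. Fix this $\kappa$ and $A$. By compactness there is $\gamma>0$ with

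$$\int_A|w_v|\,dx\ge\gamma\|v\|_1\qquad\text{for all }v\in\mathbb R^{\mathcal C}. \tag{6}$$

**Erasure.** This is a form of the area theorem [11, 12]. Let $P,Q$ be two distributions of a variable $U$ together with finitely many observations, with $D_{\rm KL}(P\|Q)<\infty$. Then

$$\int_0^1\sum_i\mathbb E_P\,D_{\rm KL}\big(P(X_i|U,Y^s_{-i})\,\big\|\,Q(X_i|U,Y^s_{-i})\big)\,ds\le D_{\rm KL}(P\|Q). \tag{7}$$

To see this, give each position its own erasure probability $s_i$. The divergence between the two distributions of $(U,Y)$ is affine in each $s_i$. By the chain rule, its derivative in $s_i$ is minus the $i$-th summand. Integration along the diagonal gives (7).

The first lemma shows that erasing a fraction of the observations much smaller than $1/M$ hardly changes the true posteriors.

**Lemma 1** *For $0<s\le1/2$,*

$$\omega(s):=\frac1N\sum_i\mathbb E\|\alpha_i-\alpha_i^s\|_1^2\le K(sM)^{1/3}.$$

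*Proof.* For data $Z$, let $R_i(Z)$ be the least mean square error of estimating the indicator vector of $C_i$ from $Z$. It is attained by the posterior. If $Z'$ is a function of $Z$ and of independent randomness, then

$$R_i(Z')-R_i(Z)=\mathbb E\|pr(C_i=\cdot|Z)-pr(C_i=\cdot|Z')\|_2^2\ge0. \tag{8}$$

Cut the string into blocks of length $\ell$, the last one possibly shorter. Let $J$ be the block containing $i$, let $J'=J\setminus\{i\}$, and let $B$ be the classes outside $J$. For $u\in[s,2s]$ we claim

$$\begin{aligned}
R_i(Y^s_{-i})&\le R_i(Y^u_{J'}),\\
R_i(Y^u_{J'})&\le R_i(Y^u_{J'},B)+2\gamma^{-2}I(X_i;B\,|\,Y^u_{J'}),\\
R_i(Y^u_{J'},B)&\le R_i(X_{J'},B)+Ks\sqrt\ell,\\
R_i(X_{J'},B)&\le R_i(X_{-i}).
\end{aligned}\tag{9}$$

The first and last lines follow from (8). For the last one, note that the observations outside $J$ can be simulated from $B$. The second line follows from (8), (6) and Pinsker's inequality, because a posterior $v$ of $C_i$ given the other data gives $X_i$ the density $w_v$.

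The third line uses a small amount of extra noise, a device also found in [13]. Put $\kappa_0=\int\min_cw_c\,dx>0$ and $\nu=\min_cw_c/\kappa_0$. Fill each erasure with an independent sample from $\nu$. Given $C$, the filled observations are independent with densities $(1-u)w_c+u\nu$, and

$$D_{\rm KL}\big((1-u)w_c+u\nu\,\|\,w_c\big)\le u^2\int\frac{(\nu-w_c)^2}{w_c}\,dx\le\frac{u^2}{\kappa_0}.$$

By Pinsker's inequality, the filled block and $X_{J'}$, each taken jointly with $C$, are within total variation $u\sqrt{\ell/(2\kappa_0)}$. Apply the optimal estimator for $(X_{J'},B)$ to the filled block. Its squared error is at most 2, which proves the third line.

Now apply (7) to the joint distribution of $(B,X_J)$ and the product of its two marginals:

$$\int_0^1\sum_{i\in J}I(X_i;B\,|\,Y^u_{J\setminus\{i\}})\,du\le I(B;X_J)\le I(B;C_J).$$

If $B_-$ and $B_+$ are the classes before and after $J$, then

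$$I(B;C_J)\le I(B_-;C_J,B_+)+I(B_-,C_J;B_+).$$

There are at most $N/\ell$ cuts between blocks, and each contributes at most $2M$ to the sum over blocks. Add the lines of (9), and average over $i$ and over $u\in[s,2s]$. With (8) and $\|v\|_1^2\le|\mathcal C|\,\|v\|_2^2$, this gives

$$\omega(s)\le K\Big(s\sqrt\ell+\frac M{s\ell}\Big).$$

Choose $\ell=\lceil(M/s^2)^{2/3}\rceil$. ∎

The second lemma shows that this stability of the source is enough to control the posteriors of an arbitrary model on the unerased observations.

**Lemma 2** *Let $\delta=\delta(q)<\infty$. For every $t\in(0,1]$ there is $s\in(0,t]$ with*

$$\frac1N\sum_i\mathbb E\|\alpha_i-\beta_i\|_1^2\le K\Big(\sqrt{\delta/t}+\omega(s)\Big).$$

*Proof.* Draw $X$ from the true distribution, and then a string $C'$ from the model posterior $q(\cdot|X)$. Let $P$ be the distribution of $(C',X)$, and let $Q$ be the joint model distribution. Both have the same conditional distribution given $X$. So $D_{\rm KL}(P\|Q)$ is the divergence between their observation marginals, which is at most $N\delta$.

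By (7) with $U=C'$, there is $s\in(0,t]$ such that

$$\frac1N\sum_id_i\le\frac\delta t,\qquad d_i:=\mathbb E\,D_{\rm KL}\big(P(X_i|C',Y^s_{-i})\,\big\|\,w_{C_i'}\big).$$

Fix $i$, and put $a=w_{\alpha_i}$, $\bar a=w_{\alpha_i^s}$ and $b=w_{\beta_i}$. Consider the statistic

$$T=\mathbf 1_A(X_i)\left[\frac{\bar a(X_i)\,w_{C_i'}(A)}{w_{C_i'}(X_i)}-\bar a(A)\right].$$

By the definition of $A$, $|T|\le1/\kappa$. Given $(C',Y^s_{-i})$, the function $\bar a$ is fixed, and $T$ would have mean zero if $X_i$ had density $w_{C'_i}$. Pinsker's and Jensen's inequalities therefore give

$$\mathbb E\,T\le\kappa^{-1}\sqrt{2d_i}. \tag{10}$$

Next, compute $\mathbb E\,T$ in the other order. Given $X$ and the erasures, $C_i'=c$ has probability $\beta_i(c)w_c(X_i)/b(X_i)$. Averaging over $C_i'$ turns the ratio $w_{C'_i}(A)/w_{C'_i}(X_i)$ into $b(A)/b(X_i)$. Given $X_{-i}$ and the erasures, $X_i$ has density $a$. Hence

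$$\mathbb E\,T=\mathbb E\,\Gamma(a,\bar a),\qquad \Gamma(f,f'):=b(A)\int_A\frac{ff'}b\,dx-f(A)f'(A). \tag{11}$$

With $\lambda_f=f(A)/b(A)$, we have $\Gamma(f,f)=b(A)\int_A(f-\lambda_fb)^2/b\,dx\ge0$. Since $\Gamma$ is bilinear and $\Gamma(\bar a,\bar a)\ge0$,

$$\Gamma(a,a)\le2\Gamma(a,\bar a)+\Gamma(a-\bar a,a-\bar a). \tag{12}$$

On $A$ we have $|a-\bar a|\le\|\alpha_i-\alpha^s_i\|_1\,b/\kappa$. So the last term is at most $\kappa^{-2}\|\alpha_i-\alpha_i^s\|_1^2$. For the left side, the Cauchy-Schwarz inequality and (6) give

$$\Gamma(a,a)\ge\Big(\int_A|a-\lambda_ab|\,dx\Big)^2\ge\gamma^2\|\alpha_i-\lambda_a\beta_i\|_1^2\ge\frac{\gamma^2}4\|\alpha_i-\beta_i\|_1^2.$$

The last step uses $|1-\lambda_a|\le\|\alpha_i-\lambda_a\beta_i\|_1$. Take expectations in (12), insert (10) and (11), and average over $i$. ∎

**Proof of Theorem 1:** If $\delta=0$, then $q=pr$. If $\delta M>1/4$, then (2) holds with $K=2$. Otherwise put $t=\delta^{3/5}M^{-2/5}\le1/2$. By (4) and the two lemmas,

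$$\Delta(q)^2\le K\Big(\sqrt{\delta/t}+(tM)^{1/3}\Big)=2K(\delta M)^{1/5}.$$

This proves (2), and (3) follows from (5). ∎

## 5. Tightness of the Context Length Bound

The information carried by $N$ observations fluctuates by order $\sqrt N$ [14]. We use a random trellis code [15] that carries order $\sqrt N$ bits too many to be recognized. Order $\sqrt N$ parity checks make it recognizable again, but they are invisible in windows of length $N/2$. The code and the checks together need only $O(\sqrt N)$ bits of state.

**Proof of Theorem 2(a):** Put $\bar w=(w_0+w_1)/2$. For a binary class string $c$ and observations $x$, put $\iota_t=\log(w_{c_t}(x_t)/\bar w(x_t))$. If the classes are independent and uniform, the $\iota_t$ are i.i.d. with mean $r\log2$, where $0<r<1$. Their variance is finite because $w_c/\bar w\le2$.

Let $D=\lambda\sqrt N$. Call $(c,x)$ *typical* if every interval $J$ of positions satisfies

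$$\Big|\sum_{t\in J}\iota_t-r|J|\log2\Big|\le D.$$

We also use the modified observation $X^{(i)}$, in which $X_i$ is replaced by $C_i$. For it, $e^{\iota_i}=2\cdot\mathbf 1[c_i=x_i]$.

Fix $\zeta\in(0,1)$ with $8\sqrt\zeta\le\eta$. By Kolmogorov's maximal inequality, there is $\lambda$ such that, for all large $N$, a uniform class string and its observations are typical with probability at least $1-\zeta$. This holds for $X$ and for every $X^{(i)}$.

**Sources.** Put $h=\lceil2D\rceil$ and $L=\lfloor rN\rfloor+h$. Let $U$ be uniform on $\{0,1\}^L$, and set

$$C_t=F_t(U_{J_t}),\qquad J_t=\{\lfloor rt\rfloor+1,\dots,\lfloor rt\rfloor+h\}.$$

Here the $F_t:\{0,1\}^h\to\{0,1\}$ are independent uniformly random functions. Write $C=F(U)$. Let $G$ be an independent uniform binary $2h\times L$ matrix. For fixed $F$ and $G$, let $pr_\sigma$ be the distribution of $C$ given $GU=\sigma$ modulo 2.

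Take as state at position $t$ the bits $U_{J_t}$ and the contribution of all earlier bits to $GU$. These states form a Markov chain whose final state determines $GU$. Conditioning on $GU$ therefore preserves the Markov property, and each $pr_\sigma$ has $2^{3h}$ states.

**Equal statistics.** A window of at most $N/2$ positions depends on at most $rN/2+h+1$ bits. The columns of $G$ for the remaining bits fail to span $\{0,1\}^{2h}$ with probability at most $2^{2h-rN/2+2}$. With probability $1-o(1)$, they span it for every window. In that case $GU$ is uniform and independent of each window, so all $pr_\sigma$ have the same $n$-gram statistics for $n\le N/2$.

**Error without $\sigma$.** This step is a soft covering argument [16]. Fix $i$. The *reference distribution* is that of $X^{(i)}$ under independent uniform classes. Relative to it, $X^{(i)}$ given $F$ has density

$$\Lambda(x)=2^{-L}\sum_u\exp\Big(\sum_t\iota_t(F(u),x)\Big).$$

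Let $\Lambda'$ be the part of this sum for which $(F(u),x)$ is typical. With expectations over $F$ and the reference distribution, $\mathbb E\Lambda=1$ and $\mathbb E\Lambda'\ge1-\zeta$.

For the second moment, take independent uniform $u,u'$. Let $O=\{t:u_{J_t}=u'_{J_t}\}$ consist of $j$ maximal intervals. Drop the typicality condition for $u'$. For $t\notin O$, the class $F_t(u'_{J_t})$ is an independent uniform bit, and its factor $e^{\iota_t}$ averages to 1. On $O$, the factors of $u'$ equal those of $u$. By the typicality of $u$, their product is at most $2^{r|O|}e^{jD}$. Thus

$$\mathbb E\Lambda'^2\le\mathbb E_{u,u'}\big[2^{r|O|}e^{jD}\big].$$

An interval of $p$ positions involves at least $rp+h-2$ bits. Different maximal intervals of $O$ involve disjoint sets of bits, since otherwise all positions between them would belong to $O$. So a given set $O$ has probability at most $2^{-r|O|-j(h-2)}$. There are at most $N^{2j}$ sets with $j$ intervals, and therefore

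$$\mathbb E\Lambda'^2\le\sum_{j\ge0}\big(4N^2e^D2^{-h}\big)^j=1+o(1).$$

It follows that $\mathbb E|\Lambda-1|\le\zeta+\sqrt{2\zeta+o(1)}$. For large $N$, the total variation distance $\tau_i(F)$ between $X^{(i)}$ and the reference distribution thus satisfies

$$\mathbb E\,\tau_i\le2\sqrt\zeta. \tag{13}$$

Generating $X_i$ from $C_i$ shows that $(C_i,X)$ is also within $\tau_i$ of its distribution under independent uniform classes. Under that distribution, every rule errs at position $i$ with probability at least $e_0$. On average over $\sigma$, every single rule therefore errs at position $i$ with probability at least $e_0-\tau_i$.

**Error with $\sigma$.** List all $u$ for which $(F(u),X)$ is typical, and select one with $Gu=\sigma$. The true $U$ is listed with probability at least $1-\zeta$.

Let $\Lambda_0$ be the density of $X$ given $F$, relative to $\prod_t\bar w(x_t)$. Each listed $u$ contributes at least $2^{rN-L}e^{-D}$ to $\Lambda_0(X)$. So the list has at most $2^he^D\Lambda_0(X)$ entries. The event $\Lambda_0(X)>2$ has probability at most twice the total variation distance between these two distributions of $X$. By (13), this is at most $4\sqrt\zeta$ on average over $F$.

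The matrix $G$ is independent of $(F,U,X)$. So if $\Lambda_0(X)\le2$, a false entry passes the checks with probability at most $2^{h+1}e^D2^{-2h}=o(1)$. Altogether, the entire string is recognized except with probability $5\sqrt\zeta+o(1)$.

**Choice of the family.** The average Bayes error plus $\frac1N\sum_i\tau_i$ has expectation at most $7\sqrt\zeta+o(1)$. For large $N$, there are therefore $F$ and $G$ with equal statistics for which this sum is at most $\eta$. Given $S$, take the largest $N$ with $2^{3h}\le S$. Since $h=\lceil2\lambda\sqrt N\rceil$, this $N$ is of order $\log^2S$. ∎

**Proof of Theorem 2(b):** Let $w_v=0$ with $v\ne0$. Integration gives $\sum_cv_c=0$. The positive and negative parts of $v$ thus normalize to distributions $\pi_0,\pi_1$ with disjoint supports and a common observation density $\varphi$.

It suffices to treat large $n$. For $\sigma\in\{0,1\}$, the source $pr_\sigma$ keeps one fair bit $b$ as its state. It emits $n$ copies of class $b$, then $n$ copies of class 0, and then $n^2$ independent symbols from $\pi_{b\oplus\sigma}$. No window of length $n$ meets both the first and the last part, so the statistics agree.

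Put $\mu_j(x)=\max_c\pi_j(c)w_c(x)\ge\varphi(x)/|\mathcal C|$. If $\sigma$ is known, $b$ can be estimated from the first part, and the accuracy tends to $\frac12\int(\mu_0+\mu_1)\,dx$. If $\sigma$ is uniform and unknown, $b\oplus\sigma$ is independent of all observations. The accuracy on the last part is then at most $\frac12\int\max(\mu_0,\mu_1)\,dx$. The difference is $\frac12\int\min(\mu_0,\mu_1)\,dx\ge1/(2|\mathcal C|)$. ∎

## 6. Word Error Rate Example

Theorem 2(b) rests on two sources that sound exactly alike. Under an identifiable acoustic model, we now build sources that sound almost alike but are far apart in Levenshtein distance. Small random shifts cost few edits, and each level of shifts roughly squares the probability of hearing a difference.

Nested periodic patterns go back to Feldman [17], and nested random shifts were used for query lower bounds by Andoni et al. [18]. The patterns of the lowest level are of the kind used in [19]. Write lev for the Levenshtein distance and LCS for the length of a longest common subsequence.

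**Proof of Theorem 3:** Level $k\ge0$ has $m_k=(k+k_0)^4$ symbols. Choose $k_0$ so large that $\tau:=\sum_km_k^{-1/2}\le\eta/9$ and the following orders exist.

**Cyclic orders.** To each symbol $j$ of level $k+1$, assign an order $\pi_{k,j}$ of the $m_k$ symbols of level $k$. We require that rotations of two different orders have LCS at most $3\sqrt{m_k}$.

Two independent uniform orders have a common subsequence of length $p=3\sqrt{m_k}$ with probability at most $\binom{m_k}p/p!\le(e^2/9)^p$. There are at most $m_k^2m_{k+1}^2$ pairs of rotations to consider. So for large $k_0$, the orders exist for all $k$.

**Spelling.** Symbol $j\in\{1,\dots,m_0\}$ of level 0 is spelled as a fixed string $y_{0,j}$ of $\ell_0=m\,m_0^{m_0+1}$ words. This string cycles through the $m$ words in runs of length $m_0^j$.

Symbol $j$ of level $k+1$ is spelled by going $m_k$ times around $\pi_{k,j}$, from a uniformly random starting point. The resulting $m_k^2$ symbols of level $k$ are spelled independently. The length is $\ell_{k+1}=m_k^2\ell_k$.

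The *reference* $y_{k,j}$ is the spelling in which every cycle starts at its first point. A rotation by fewer than $m_k$ symbols of level $k$ costs at most $2m_k\ell_k=2\ell_{k+1}/m_k$ edits. By induction,

$$\mathbb E\,\mathrm{lev}(\text{spelling of }j,\ y_{k,j})\le2\tau\ell_k. \tag{14}$$

**Separation.** Let $i\ne j$, and let $u,v$ be substrings of the periodic repetitions of $y_{k,i}$ and $y_{k,j}$. We claim

$$\mathrm{LCS}(u,v)\le\varepsilon_k(|u|+|v|)+\theta_k\ell_k, \tag{15}$$

where

$$\varepsilon_0=\frac1{m+1}+\frac1{m_0},\qquad\theta_0=\frac1{m_0},\qquad\varepsilon_{k+1}=\varepsilon_k+\theta_k+\frac3{\sqrt{m_k}},\qquad\theta_{k+1}=\frac1{m_k}.$$

In particular, $\varepsilon_k\le\frac1{m+1}+6\tau$.

For $k=0$, assume $i<j$ and fix a longest common subsequence. Cut $v$ into its runs, of which there are at most $|v|/m_0^j+2$, and cut $u$ correspondingly. If a pair of pieces $u',v'$ contains $z$ matches, then $z\le|v'|$ and $z\le|u'|/m+m_0^i$. Hence

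$$z\le\frac{|u'|+|v'|}{m+1}+m_0^i.$$

Summation gives (15), since $2m_0^i\le\ell_0/m_0$.

For the step to $k+1$, divide $u$ and $v$ into their blocks of level $k$. Call a pair of blocks, one from each string, a *cell*. The matches of a common subsequence lie along a path of cells in which each step advances one of the two blocks. The path has at most $R=(|u|+|v|)/\ell_k+3$ cells.

- In a cell with different symbols, apply (15) to the shortest substrings containing its matches. These substrings are disjoint for different cells. Such cells contribute at most $\varepsilon_k(|u|+|v|)+R\theta_k\ell_k$ in total.
- A cell with equal symbols contains at most $\ell_k$ matches. Along $m_k$ consecutive cells, each symbol occurs in at most one block of either string. The cells with equal symbols among them thus form a common subsequence of rotations of $\pi_{k,i}$ and $\pi_{k,j}$. So the path has at most $3\sqrt{m_k}\,(R/m_k+1)$ such cells.

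The total is at most

$$\varepsilon_{k+1}(|u|+|v|)+\big(3\theta_k+9/\sqrt{m_k}+3\sqrt{m_k}\big)\ell_k.$$

For $m_k\ge36$, the last term is at most $m_k\ell_k=\theta_{k+1}\ell_{k+1}$. This proves (15).

**Confusion.** Each word occupies one *slot*. In case (ii), a slot is a single position. In case (i), it has $g$ positions, with the word at a uniformly random one and silence at the others. Relative to pure silence, the observations of such a slot have density

$$\frac1g\sum_{t=1}^g\frac{w_c(x_t)}{w_{\rm sil}(x_t)}.$$

This tends to 1 in $L^1$ by the law of large numbers. So in both cases, with $g$ chosen large in case (i), the slot distributions of the $m$ words share a common component of mass $1-\rho$.

Suppose that the observation distributions of the symbols $j$ of level $k$ have the form $(1-\rho_k)\nu_k+\rho_k\nu_{k,j}$. This holds for $k=0$ with $\rho_0=\ell_0\rho$. In a symbol of level $k+1$, each of the $m_k^2$ constituents independently uses its second component with probability $\rho_k$. Every single constituent is uniformly distributed, because the starting point is uniform. So if at most one constituent uses its second component, the distribution of the observations does not depend on the symbol of level $k+1$. We may therefore take $\rho_{k+1}=m_k^4\rho_k^2$, which gives

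$$2^{-k}\log\frac1{\rho_k}\ge\log\frac1{\ell_0\rho}-\sum_{j\ge0}2^{1-j}\log m_j.$$

Fix $\rho$ so small that the right side is at least 1. This choice depends only on $m$ and $\eta$, and then $g$ is fixed as well. We obtain $\rho_k\le\exp(-2^k)$.

**Sources.** Let $n=\lceil\exp(2^{k-1})\rceil$. For $\sigma\in\{0,1\}$, the source $pr_\sigma$ draws a fair bit $b$ and emits three parts:

1. $n$ slots with one of two fixed words, selected by $b$;
2. $n$ slots with a fixed word;
3. $n$ independent spellings of the symbol $j=1+(b\oplus\sigma)$ of level $k$.

No window of length $n$ meets both the first and the third part. So the two sources have the same $n$-gram statistics. As $k\to\infty$, the first two parts contain a vanishing fraction of the words. By (14), the spoken words are within expected distance $(2\tau+o(1))n\ell_k$ of $y_{k,j}^n$, the $n$-fold repetition of the reference.

If $\sigma$ is known, estimate $b$ from the first part and output the corresponding $y_{k,j}^n$. The two words have different slot distributions, so the estimate fails with probability $o(1)$. The Bayes WER is therefore at most $2\tau+o(1)$.

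Now let $\sigma$ be uniform and unknown. Then $j$ is independent of the first two parts. The distributions of $X$ given $j=1$ and $j=2$ share a component of mass at least $1-n\rho_k=1-o(1)$. By (15), every hypothesis $z$ satisfies

$$\mathrm{lev}(z,y_{k,1}^n)+\mathrm{lev}(z,y_{k,2}^n)\ge n\ell_k-\mathrm{LCS}(y_{k,1}^n,y_{k,2}^n)\ge(1-2\varepsilon_k-o(1))\,n\ell_k.$$

By the triangle inequality, the WER of every rule, averaged over $\sigma$, is at least

$$\frac12-\varepsilon_k-2\tau-o(1)\ge\frac{m-1}{2(m+1)}-8\tau-o(1).$$

**States.** It suffices to store $b$, the current symbol of each level below $k$, and whether the current position is before, at or after the word of its slot. All block boundaries are determined by the position. This gives $S_k=6\prod_{j<k}m_j$ states, so that $\log S_k=(4+o(1))\,k\log k$.

Given $S$, take the largest $k$ with $S_k\le S$. Then

$$k\ge\frac{\log S}{(4+o(1))\log\log S}.$$

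Since $(\log2)/4>1/6$, we have $n\ge\exp\big(S^{1/(6\log\log S)}\big)$ for large $S$. ∎

## 7. Conclusion

For a known memoryless acoustic model that is positive and identifiable, perplexity controls the symbol error at every string length, once the excess log-perplexity is small compared with the inverse memory of the source. For derived $n$-gram models of $S$-state sources, this gives the tight worst-case order $\log^2S$. With unscored silence or sufficiently confusable words, the word error rate can require an order that exceeds every polynomial in $S$.

Three questions remain open: the best exponent in Theorem 1, an upper bound on the order needed for the word error rate, and the behavior of the word error rate for accurate acoustic models without silence.
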